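\documentclass[amsmath,amssymb,nofootinbib,prd]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par{\em #1.}}{$\;\blacksquare$\smallskip}
\def\half{{\textstyle\frac12}}
\def\M{\mathcal{M}}
\def\K{\mathcal{K}}
\def\Hx{\mathcal{H}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\DS{\Delta S}

\begin{document}

\title{Fixed Point Distributions of Inexact Monte Carlo Algorithms\\
  from the Energy Error of a Single Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  \noindent Clark and Kennedy found, by formal expansion, the step size errors
  in the equilibrium distributions of the Langevin, Hybrid, $\Phi$, $\chi$,
  $R_0$ and $R$ algorithms.  We give a simpler proof of their results, which
  does not use the Baker--Campbell--Hausdorff formula.  The main simplification
  concerns the $R$ algorithm.  With the pseudofermion field held fixed its step
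  is reversible and volume preserving, and its second order accuracy follows
  from the midpoint rule.  On a torus the proof also shows that the fixed
  points exist, and bounds the remainders pointwise.
\end{abstract}

\maketitle

\section{Introduction}

The Langevin \cite{batrouni} and Hybrid \cite{duane} algorithms sample a
distribution $e^{-S}$ by integrating equations of motion with a step size $h$.
Unless a Metropolis test is added \cite{hmc} they converge to a different
distribution $e^{-(S+\DS)}$.  With the leapfrog integrator $\DS=O(h^2)$, but a
noisy force degrades the Hybrid algorithm to $O(h)$.  For fermions Gottlieb
\emph{et al.}\ \cite{gottlieb} recovered second order accuracy by generating
the noise at a particular time within each step.  This is the $R$ algorithm.

Clark and Kennedy \cite{ck}, extending their work with Jo\'o \cite{cjk},
derived these results from one fixed point condition.  They obtain the energy
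error from a shadow Hamiltonian, constructed with the
Baker--Campbell--Hausdorff (BCH) formula.  They treat the $R$ step as neither
reversible nor area preserving, so its energy error, its Jacobian and its
irreversibility must each be expanded and averaged over the noise before the
cancellation appears.  This is the simplest earlier derivation for the $R$
algorithm that we know of, and it is formal.

For the other algorithms there is a rigorous literature.  Langevin averages of
smooth observables are expanded in \cite{talay,mst,debussche}, using estimates
for the Kolmogorov or Poisson equation.  The bias of the Hybrid algorithm on
$\R^d$, with its dependence on $d$, is bounded in \cite{eberle,mitra,chen}.
Closest to our approach is that of Bou-Rabee and Owhadi \cite{owhadi}, who
bound the total variation error of a kinetic Langevin integrator by its energy
error.

The purpose of this paper is to prove the results of \cite{ck} by elementary
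means.  The new step is to describe the noise of the $R$ algorithm by the
pseudofermion field itself, instead of by the Gaussian vector from which it is
made.  The step is then an ordinary leapfrog step, and one extended energy is
conserved to $O(h^3)$.  No Jacobian and no Gaussian contraction has to be
computed.

The remaining ingredients are adapted from earlier work.  Involutions on an
extended space are a standard tool for exact algorithms
\cite{tierney,neklyudov}.  The symmetrisation (\ref{eq:sym}) is the one used
for the mean energy error in \cite{beskos}, and recursions like
(\ref{eq:rec}) appear in \cite{debussche}.  Appendix~\ref{sec:mix} combines a
covering argument like that of \cite{dms}, the Gaussian decomposition of
\cite{dems}, and the regeneration series for an invariant measure
\cite{nummelin}; for relative error bounds of this kind see also \cite{thiede}.
Beyond calculus we quote only Brouwer's fixed point theorem and the solvability
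of Poisson's equation on a torus.

In \S\ref{sec:sympl} we compute the energy error of one step.  The algorithms
are defined and the theorem is stated in \S\ref{sec:alg}.  We prove it for
exact forces in \S\ref{sec:equil} and for noisy ones in \S\ref{sec:noise}.  The
appendices contain the passage from approximate to true fixed points, and the
fourth order Langevin coefficients.

\section{Symplectic Integrators}
\label{sec:sympl}

Let $S$ be a smooth function of $q\in\R^d/\Z^d$, let $p\in\R^d$, and put
$H=\half|p|^2+S(q)$ and $f=-\nabla S$.  We take $0<h\le1$.  For functions on
phase space $O(h^k)$ means bounded by $h^k$ times a fixed polynomial in $|p|$,
and in the size of the noise when there is any.  The letters $c,C$ denote
positive constants independent of $h$.

A \emph{symmetric integrator} $U_h$ is a palindromic product of the shears
\[
  Q:(q,p)\mapsto(q+ahp,\,p),\qquad P:(q,p)\mapsto(q,\,p+ahf(q)),
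\]
in which the coefficients $a$ of each kind sum to one.  It preserves volume,
and with $F(q,p)=(q,-p)$ it satisfies
\begin{equation}
  U_h^{-1}=U_{-h}=F\circ U_h\circ F.
  \label{eq:rev}
\end{equation}
Write $\delta\Omega=\Omega\circ U_h-\Omega$.  Since the coefficients sum to
one, $\delta H=O(h^2)$.  If $h^jE$ is the leading term of $\delta H$, a step
forwards followed by a step backwards gives $(1+(-1)^j)E=0$, so $j$ is odd.
Hence
\[
  \delta H=h^{k+1}E(q,p)+O(h^{k+2})
\]
for an even $k\ge2$, which we call the order of the integrator.

The \emph{QPQ} leapfrog step is
\begin{equation}
  x=q+\half hp,\qquad p'=p+hf(x),\qquad q'=x+\half hp'.
  \label{eq:qpq}
\end{equation}
Let $u=\half(p+p')$.  For any force $f$, any smooth $W$ and any real $n$,
\begin{align}
  \half|p'|^2-\half|p|^2&=h\,u\cdot f(x),\label{eq:kin}\\
  W(x+\half nhp')-W(x-\half nhp)&=nh\,u\cdot\nabla W(x)+O(h^3).\label{eq:mid}
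\end{align}
The second line is the \emph{midpoint rule}.  It holds because the quadratic
Taylor terms differ by $\frac18n^2h^2W''[p'+p,p'-p]$, and $p'-p=O(h)$.

Taking $W=S$ and $n=1$ and keeping the cubic terms gives the first of
\begin{equation}
  E_{QPQ}=\tfrac1{24}S'''[p,p,p]-\tfrac14S''[p,\nabla S],\qquad
  E_{PQP}=-\tfrac1{12}S'''[p,p,p]+\tfrac14S''[p,\nabla S].
  \label{eq:E}
\end{equation}
For the \emph{PQP} leapfrog step $\delta H$ is the error of the trapezoidal
rule for $S(q')-S(q)$ plus $\frac18h^2\delta|\nabla S|^2$, which gives the
second.

\section{Hybrid Stochastic Algorithms}
\label{sec:alg}

Normalise $S$ so that $\pi=e^{-S}$ is a probability density.  Let $\gamma(p)$
be the standard Gaussian density, $\langle\cdot\rangle_p$ the average over it,
and $\mu=\pi\gamma\propto e^{-H}$.

\subsection{Hybrid and Langevin Algorithms}

A \emph{Hybrid} update draws $p$ from $\gamma$, applies $N=\tau/h$ steps $U_h$,
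and discards $p$.  The trajectory length $\tau>0$ is fixed as $h\to0$.  A
\emph{Langevin} update does the same with $N=1$.  We write $K$ for the action
of one update on distributions of $q$.

In the \emph{noisy} versions the force is $-\nabla S(q)+\zeta(q,\eta)$, with
independent noise $\eta$ for each step.  We assume that
$\langle\zeta\rangle_\eta=0$ and that every $C^j$ norm of $\zeta(\cdot,\eta)$
has finite moments of all orders.  We put
$\Gamma_{ij}(q)=\langle\zeta_i\zeta_j\rangle_\eta$.

\subsection{Fermionic Algorithms}

Let $M(q)$ be a smooth invertible complex matrix, $\M=M^\dagger M$, and
$S=S_G-n\ln\det\M$ with $n$ real.  The pseudofermion heatbath at a point $y$
sets $\chi=M^\dagger(y)\eta$, where $\eta$ has density proportional to
$e^{-\eta^\dagger\eta}$.  With Lebesgue measure $d\chi$ suitably scaled,
$\chi$ has density $e^{-V(y,\chi)}$, where
\begin{equation}
  V(y,\chi)=\chi^\dagger\M(y)^{-1}\chi+\ln\det\M(y),\qquad
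  \int e^{-V(y,\chi)}\,d\chi=1\quad\hbox{for every $y$}.
  \label{eq:norm}
\end{equation}
By compactness $V\ge c|\chi|^2-C$, and each $y$-derivative of $V$ is bounded by
$C(1+|\chi|^2)$.  The following algorithms all use the step (\ref{eq:qpq}) with
the force
\begin{equation}
  f(x,\chi)=-\nabla S_G+n\,\chi^\dagger\M^{-1}(\nabla\M)\M^{-1}\chi
    =-\nabla S(x)-n\nabla V(x,\chi).
  \label{eq:force}
\end{equation}
\begin{itemize}
\item The $\Phi$ algorithm has $n=1$ and draws $\chi$ once per trajectory, at
  its starting point.
\item The $R_0$ algorithm draws $\chi$ in every step, at $y=x$.
\item The $R$ algorithm draws $\chi$ in every step, at $y=x-\half nhp$, the
  position reached after time $\half(1-n)h$.  The case $n=1$ is called the
  $\chi$ algorithm.
\end{itemize}

\subsection{Statement of Results}

We collect the results of \cite{ck} in one statement.

\begin{theorem}
\label{thm:main}
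{\rm(a)} If an update draws $p$ from $\gamma$ and applies a diffeomorphism $U$
of phase space, then a density $e^{-(S+\DS)}$ is a fixed point if and only if,
for almost every $q$,
\begin{equation}
  \left\langle e^{(H+\DS)-(H+\DS)\circ U^{-1}}\,
    \bigl|\det D(U^{-1})\bigr|\right\rangle_p=1.
  \label{eq:fp}
\end{equation}

For small $h$ each of the algorithms above has a unique fixed point
$e^{-(S+\DS)}$, and the following hold uniformly in $q$.

{\rm(b)} For the Langevin algorithm, with any symmetric integrator and an exact
or noisy force, there are smooth functions $\DS_2,\DS_4,\dots$, determined by
the recursion (\ref{eq:rec}), such that for every $l$
\[
  \DS=\sum_{j=1}^l h^{2j}\DS_{2j}+O(h^{2l+2}).
\]
For an exact force and an integrator of order $k$ the terms below $h^k$ vanish,
and
\begin{equation}
  \nabla\cdot\bigl(\pi\,[\nabla\DS_k+\langle pE\rangle_p]\bigr)=0.
  \label{eq:lead}
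\end{equation}
In particular, up to additive constants,
\begin{equation}
  \DS_2^{PQP}=\tfrac18\left(2\nabla^2S-|\nabla S|^2\right),\qquad
  \DS_2^{QPQ}=\tfrac18\left(|\nabla S|^2-\nabla^2S\right).
  \label{eq:DS2}
\end{equation}

{\rm(c)} For trajectories of length $\tau$ the error in equilibrium, and the
error accumulated in one trajectory, satisfy
\[
  \begin{array}{l@{\qquad}l@{\qquad}l}
    \hbox{\rm Algorithm} & \DS & \|K\pi-\pi\|_{L^1}\\ \hline
    \hbox{\rm Hybrid, order $k$} & O(h^k) & \le C\tau h^k\\
    \hbox{\rm leapfrog Hybrid, and $\Phi$} & O(h^2) & \le C(h^2+\tau h^3)\\
    \hbox{\rm noisy Hybrid of any order, and $R_0$} & O(h) & \le C\tau h\\
    \hbox{\rm $\chi$ and $R$} & O(h^2) & \le C\tau h^2
  \end{array}
\]
where the constants in the last column do not depend on $\tau$.
\end{theorem}

The factors of $\tau$ in \cite{ck} count the errors accumulated along one
trajectory, and the last column states them in that form.  The constants in the
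middle column depend on $\tau$ through the rate of mixing as well.  All
constants may depend on $d$ and on the action.

Clark and Kennedy also present the flat case, but work with formal power series
and assume ergodicity.  Our identities between Taylor coefficients are local,
so they hold in that formal sense for every smooth $S$ on $\R^d$.  We use
periodicity to turn them into statements about true fixed points.  Some
hypothesis is needed for this: with $S=q^4$ on the line the \emph{PQP} Langevin
chain is transient \cite{roberts}.

\section{Equilibrium Distributions}
\label{sec:equil}

By a change of variables the update in part (a) takes a density $\rho$ to
\begin{equation}
  K\rho=\int(\rho\gamma)\circ U^{-1}\,\bigl|\det D(U^{-1})\bigr|\,dp.
  \label{eq:K}
\end{equation}
Dividing $K\rho=\rho$ by $\rho=e^{-(S+\DS)}$ proves (a).  In the notation of
\cite{ck} the integrand of (\ref{eq:fp}) is
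$e^{-(\delta+\bar\delta)(H+\DS)-\mathop{\rm tr}\ln U_*}$.  If $U$ is reversible
and volume preserving, the substitution $p\mapsto-p$ reduces the condition to
$\langle e^{-\delta(H+\DS)}\rangle_p=1$.

For (b) and (c) it is enough to find approximate fixed points.  Put $\K=K$ for
trajectories of length $\tau$, and $\K=K^m$ with $m=\lceil h^{-2}\rceil$ for
the Langevin algorithm.  The following is proved in Appendix~\ref{sec:mix}.

\begin{proposition}
\label{prop}
Let $\rho$ be a probability density, possibly depending on $h$, with
$c\le\rho\le C$.  Suppose that $\K\rho-\rho=O(h^k)$ uniformly in $q$, with
$k>0$.  Then for small $h$ the fixed point of $K$ exists, is unique, and equals
$\rho\,(1+O(h^k))$.
\end{proposition}

\subsection{Langevin Algorithm}
\label{sec:lang}

For smooth $\rho$ the function $K\rho=\int(\rho\gamma)\circ U_{-h}\,dp$ is
smooth in $(q,h)$.  By (\ref{eq:rev}) and the substitution $p\mapsto-p$ it is
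even in $h$.  Its Taylor expansion is therefore
\[
  K\rho\sim\rho+h^2A_1\rho+h^4A_2\rho+\cdots,
\]
where the $A_j$ are differential operators.  Since $K$ conserves probability,
$\int A_j\rho\,dq=0$.

Let $\rho=\pi e^{-\phi}$ and let $g(q)$ be smooth.  The volume preserving
involution $F\circ U_h$ changes the sign of $\delta g$ and multiplies
$\rho\gamma$ by $e^{-\delta H-\delta\phi}$.  Hence
\begin{equation}
  \int g\,(K\rho-\rho)\,dq=\int\delta g\;\rho\gamma\,dq\,dp
  =\half\int\delta g\,\bigl(1-e^{-\delta H-\delta\phi}\bigr)\rho\gamma\,dq\,dp.
  \label{eq:sym}
\end{equation}
We need only the leading term of each factor on the right.  The first factor is
$h\,p\cdot\nabla g$.  The second is $h\,p\cdot\nabla\phi$, or $h^{k+1}E$ when
$\phi=0$.  Integrating by parts in these two cases gives
\begin{equation}
  A_1\rho=\half\nabla\cdot\bigl(\pi\nabla(\rho/\pi)\bigr),\qquad
  K\pi-\pi=-\half h^{k+2}\,\nabla\cdot\bigl(\pi\langle pE\rangle_p\bigr)
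    +O(h^{k+4}).
  \label{eq:A}
\end{equation}

On the torus, Poisson's equation $\nabla\cdot(\pi\nabla\psi)=v$ has a smooth
solution, unique up to a constant, whenever $v$ is smooth with integral zero.
We may thus define $\rho_0=\pi$ and, for $j\ge1$,
\begin{equation}
  A_1\rho_j=-\sum_{i=1}^jA_{i+1}\rho_{j-i},\qquad\int\rho_j\,dq=0.
  \label{eq:rec}
\end{equation}
Then $\rho=\sum_{j\le l}h^{2j}\rho_j$ satisfies $K\rho-\rho=O(h^{2l+4})$.  As
$K$ is positive and $K1=1+O(h^2)$, its powers up to $K^m$ are uniformly bounded
in the supremum norm.  Therefore
\[
  K^m\rho-\rho=\sum_{i=0}^{m-1}K^i(K\rho-\rho)=O(h^{2l+2}).
\]
Applying Proposition~\ref{prop} and taking logarithms gives the expansion in
(b).

By (\ref{eq:A}) we have $\rho_j=0$ for $0<j<k/2$, and the equation for
$\rho_{k/2}=-\pi\DS_k$ is (\ref{eq:lead}).  Finally
$\langle p\,S'''[p,p,p]\rangle_p=3\nabla\nabla^2S$ and
$\langle p\,S''[p,\nabla S]\rangle_p=\half\nabla|\nabla S|^2$, so (\ref{eq:E})
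gives (\ref{eq:DS2}).

\subsection{Hybrid Algorithm}
\label{sec:hyb}

We measure densities $\nu$ on phase space by
\[
  \|\nu\|=\sup|\nu|/\omega,\qquad\omega(p)=(1+|p|)^{-d-1}.
\]
Up to a constant this norm bounds both $\|\nu\|_{L^1}$ and
$\sup_q|\int\nu\,dp|$.  We use two elementary inequalities,
\begin{equation}
  \omega(p)\le(1+|p-p'|)^{d+1}\omega(p'),\qquad
  |e^{-a}-e^{-b}|\le|a-b|\,(e^{-a}+e^{-b}).
  \label{eq:ineq}
\end{equation}
A Gaussian times a polynomial is at most $C\omega$.  So if
$H(q',p')-H(q,p)=O(h^j)$, these inequalities bound $|\mu(q,p)-\mu(q',p')|$ by
$h^j\omega(p')$ times a polynomial in $|p-p'|$.

Let $T$ be the action of one integration step on phase space densities,
averaged over the noise if there is any.  Suppose that
\begin{equation}
  T\omega\le(1+Ch)\,\omega,\qquad\|T\mu-\mu\|\le Ch^{k+1}.
  \label{eq:crit}
\end{equation}
We have $K\pi=\int T^N\mu\,dp$ and $T^N\mu-\mu=\sum_{i<N}T^i(T\mu-\mu)$.  Each
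$T^i$ is a contraction in $L^1$ and, being positive, has norm at most
$e^{C\tau}$ for $\|\cdot\|$.  With Proposition~\ref{prop} for $\rho=\pi$ this
shows that
\begin{equation}
  \hbox{(\ref{eq:crit}) implies}\quad
  \|K\pi-\pi\|_{L^1}\le C\tau h^k\quad\hbox{and}\quad\DS=O(h^k).
  \label{eq:concl}
\end{equation}
For an exact force $T\nu=\nu\circ U_h^{-1}$, $|p-p'|\le Ch$ and
$\delta H=O(h^{k+1})$.  Thus (\ref{eq:crit}) follows from (\ref{eq:ineq}),
which proves the first row of (c).

For the leapfrog integrators the leading error does not accumulate.
Differentiation shows that (\ref{eq:E}) has the form
$E=-(p\cdot\nabla_q-\nabla S\cdot\nabla_p)G$, with
\[
  24\,G_{QPQ}=2|\nabla S|^2-S''[p,p],\qquad
  24\,G_{PQP}=2S''[p,p]-|\nabla S|^2.
\]
(This $G$ is the first correction in the shadow Hamiltonian of \cite{ck}.)  So
$\delta H+h^2\delta G=O(h^4)$, and $\tilde\mu=(1-h^2G)\mu$ satisfies
$\|T\tilde\mu-\tilde\mu\|\le Ch^4$.  It follows that
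\begin{equation}
  \|T^N\mu-\mu\|_{L^1}\le2\|\mu-\tilde\mu\|_{L^1}+CNh^4\le C(h^2+\tau h^3).
  \label{eq:nogrowth}
\end{equation}

\section{Noisy Algorithms}
\label{sec:noise}

For fixed $\eta$ a step with force $-\nabla S+\zeta$ is still a palindromic
product of shears.  It therefore preserves volume and satisfies (\ref{eq:rev}).
Its Taylor remainders are polynomially bounded in the norms of $\zeta$, so they
may be averaged over $\eta$.

\subsection{Noisy Langevin Algorithm}

Now $\delta H=h\,p\cdot\zeta+O(h^2)$.  The new first order term has mean zero,
so (\ref{eq:sym}) gives the same operator $A_1$.  The recursion (\ref{eq:rec})
and the remainder estimate apply unchanged, which completes the proof of (b).

For \emph{QPQ} the effect of the noise is explicit.  It displaces $q'$ by
$\half h^2\zeta(x,\eta)$, and so changes the average of $g(q')$ by
$\frac18h^4\Gamma_{ij}\partial_i\partial_jg+O(h^5)$, with repeated indices
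summed.  Thus $A_2\pi$ gains the term
$\frac18\partial_i\partial_j(\Gamma_{ij}\pi)$, and\footnote{For $d=1$ this is
the noisy Langevin equation of \cite{ck}, with $+2A$ in place of their $-2A$.}
\[
  \DS_2=\DS_2^{QPQ}+\psi,\qquad
  \nabla\cdot(\pi\nabla\psi)=\tfrac14\partial_i\partial_j(\Gamma_{ij}\pi).
\]

\subsection[Noisy Hybrid and R0 Algorithms]{Noisy Hybrid and $R_0$ Algorithms}

Here $T\nu=\langle\nu\circ U_{-h}\rangle_\eta$.  The noise enters the terms of
order $h$ and $h^2$ in $U_{-h}$ linearly, and at order $h$ it is the shift
$p\mapsto p-h\zeta$.  Terms linear in $\zeta$ average to zero, so to second
order only the square of this shift survives:
\[
  T\mu-\mu=\half h^2\,\Gamma_{ij}\,(p_ip_j-\delta_{ij})\,\mu+O(h^3)
\]
in the norm $\|\cdot\|$.  Whatever the order of the integrator, the $h^2$ term
vanishes only if the force is exact.  The first half of (\ref{eq:crit}) follows
by averaging (\ref{eq:ineq}), so (\ref{eq:concl}) applies with $k=1$.

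The $R_0$ algorithm is the case $\zeta=-n\nabla V(x,\chi)$, evaluated at
$\chi=M^\dagger(x)\eta$.  This is quadratic in $\eta$, and differentiating
(\ref{eq:norm}) shows that its mean is zero.  The third row of (c) follows.

\subsection[Pseudofermions and the Phi Algorithm]{Pseudofermions and the $\Phi$
  Algorithm}

A trajectory starts from the joint density $\mu(q,p)\,e^{-V(q,\chi)}$, whose
integral over $\chi$ is $\mu$.  For fixed $\chi$ it is a leapfrog trajectory
for the action $S+V(\cdot,\chi)$.  Along it the momentum changes by at most
$C\tau(1+|\chi|^2)$, so the $N$ errors in $H+V$ add up to $O(h^2)$.  By
(\ref{eq:ineq}) the joint density changes by at most
$Ch^2e^{-c|\chi|^2}\omega$.  Integrating over $\chi$ and $p$ and applying
Proposition~\ref{prop} gives $\DS=O(h^2)$.  Likewise (\ref{eq:nogrowth}) holds
for the joint density at each $\chi$, with constant $Ce^{-c|\chi|^2}$, and may
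be integrated over $\chi$.  This completes the second row of (c).

\subsection[The Midpoint Rule and the R Algorithm]{The Midpoint Rule and the
  $R$ Algorithm}
\label{sec:R}

For fixed $\chi$ the $R$ step is the leapfrog step (\ref{eq:qpq}), a volume
preserving bijection $(q,p)\mapsto(q',p')$.  The point at which the heatbath is
applied affects only the weight given to $\chi$:
\begin{equation}
  T\nu(q',p')=\int\nu(q,p)\,e^{-V(x-nhp/2,\,\chi)}\,d\chi.
  \label{eq:TR}
\end{equation}
In this integral $x=q'-\half hp'$ is fixed, while $p=p'-hf(x,\chi)$ and
$q=x-\half hp$ depend on $\chi$.  For $\nu=e^{-H}$ the integrand is $e^{-\Hx}$,
where $\Hx$ is the first of the two energies
\begin{align*}
  \Hx&=\half|p|^2+S(x-\half hp)+V(x-\half nhp,\chi),\\
  \Hx'&=\half|p'|^2+S(x+\half hp')+V(x+\half nhp',\chi).
\end{align*}
By (\ref{eq:kin}), the midpoint rule (\ref{eq:mid}) for $S$ and for $V$, and
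the formula (\ref{eq:force}) for the force,
\begin{equation}
  \Hx'-\Hx=h\,u\cdot\bigl(f+\nabla S+n\nabla V\bigr)+O(h^3)=O(h^3).
  \label{eq:key}
\end{equation}
The point $x+\half nhp'$ does not depend on $\chi$, so by (\ref{eq:norm})
\begin{equation}
  \int e^{-\Hx'}\,d\chi=e^{-H(q',p')}.
  \label{eq:out}
\end{equation}
These two lines contain the whole cancellation.  Since
$|p-p'|\le C(1+|\chi|^2)$, the inequalities (\ref{eq:ineq}) turn (\ref{eq:key})
into $|e^{-\Hx}-e^{-\Hx'}|\le Ch^3e^{-c|\chi|^2}\omega(p')$.  Integrating over
$\chi$ and using (\ref{eq:out}) gives $\|T\mu-\mu\|\le Ch^3$.

It remains to bound $T\omega$.  The heatbath point $x-\half nhp$ differs by
$\half nh^2f$ from $y_0=x-\half nhp'$, which does not depend on $\chi$.  As
$|\nabla e^{-V}|\le Ce^{-c|\chi|^2}$, equations (\ref{eq:TR}), (\ref{eq:ineq})
and (\ref{eq:norm}) give
\[
  \frac{T\omega}{\omega}\le\int(1+h|f|)^{d+1}
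    \left(e^{-V(y_0,\chi)}+Ch^2|f|\,e^{-c|\chi|^2}\right)d\chi\le1+Ch.
\]
So (\ref{eq:concl}) applies with $k=2$.  This is the last row of (c), and
Theorem~\ref{thm:main} is proved.\footnote{This subsection holds unchanged on a
compact gauge group, with $e^{tp}q$ in place of $q+tp$.  The shears preserve
Haar measure times $dp$, and (\ref{eq:mid}) is Taylor's theorem for
$v\mapsto W(e^vx)$.  The bound $C\tau h^2$ follows as before.  So does
$\DS=O(h^2)$ if ergodicity is assumed in the form of Lemma~\ref{lem:mix}, which
we prove only on the torus.}

\subsection{Exact Noisy Algorithms}

Regard $\Hx$ as the function $H(q,p)+V(q+\half(1-n)hp,\chi)$ of $(q,p,\chi)$.
Then $\Hx'=\Hx(q',-p',\chi)$, and $(q,p,\chi)\mapsto(q',-p',\chi)$ is a volume
preserving involution.  Suppose that we accept each $R$ step with probability
$\min(1,e^{\Hx-\Hx'})$, and reverse the momentum on rejection.  The weight
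$\min(e^{-\Hx},e^{-\Hx'})$ of accepted moves is invariant under the involution,
so $\mu$ is preserved exactly.  Thus irreversibility and the lack of area
preservation are not the obstacle to an exact version that they appear to be in
\cite{cjk,ck}.  The test involves ratios of determinants, however, and we do
not claim that it is practical.

\section{Conclusions}

The step size errors of the inexact algorithms considered here can be read off
from a single integration step.  For the Langevin algorithm reversibility
expresses the leading shift of the action through the leading energy error.
For the Hybrid algorithms the errors of single steps add in a telescoping sum.

The $R$ algorithm fits the same scheme once the pseudofermion field is taken as
the noise variable.  Its force contains $n$ times the gradient of $V$.  The
work done by this term equals, up to $O(h^3)$, the decrease of $V$ over an
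interval of length $nh$ centred on the middle of the step.  The heatbath is
applied at the beginning of that interval, which is the time $\half(1-n)h$
chosen by Gottlieb \emph{et al.}

\appendix

\section{From Approximate to Exact Fixed Points}
\label{sec:mix}

\begin{lemma}
\label{lem:mix}
For each algorithm of \S\ref{sec:alg} there is a $c>0$, independent of $h$ and
$q$, such that $\K$ moves $q$ into any Borel set $A$ with probability at least
$c|A|$.
\end{lemma}

\begin{proof}
Lift the dynamics to $\R^d$, starting in $[0,1)^d$.  We shall condition on all
the randomness except one independent standard Gaussian vector $\xi$.  We claim
that, with probability at least $\half$, the final position has the form
\begin{equation}
  \Psi(\xi)=s\xi+e(\xi),\qquad s\ge c,\quad|e|\le C,\quad
  \mathop{\rm Lip}\Psi\le C.
  \label{eq:form}
\end{equation}
This suffices.  For $z\in[0,1)^d$ the map $\xi\mapsto(z-e(\xi))/s$ sends the
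closed ball $D$ of radius $(\sqrt d+C)/c$ into itself.  By Brouwer's theorem it
has a fixed point, so $z\in\Psi(D)$.  Hence $A\subset[0,1)^d$ is the image of
$D\cap\Psi^{-1}A$, and $|A|\le C^d|D\cap\Psi^{-1}A|$.  The density of $\xi$ is
bounded below on $D$, and the lemma follows.

For a trajectory of length $\tau$ let $\xi$ be the initial momentum, and
condition on the noise vectors $\eta$.  The force in step $j$, and its
Lipschitz constant on phase space, are at most $b_j=C(1+\|\zeta\|_{C^1})$, or
$b_j=C(1+|\eta|^2)$ for the fermionic algorithms.  By Markov's inequality
$h\sum_jb_j\le C$ with probability at least $\half$.  The momentum then stays
within a bounded distance of $\xi$, so $\Psi(\xi)-\tau\xi$ is bounded.  Step
$j$ has Lipschitz constant at most $e^{Chb_j}$, so (\ref{eq:form}) holds.

The $j$th Langevin update has the form
$q_j=q_{j-1}+hp_j+h^2r_j(q_{j-1},hp_j)$.  Here $r_j$ is a linear combination of
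the forces at the intermediate positions.  It and its Lipschitz constant are
bounded by a polynomial $b_j$ in the $C^1$ norm of the force, and
$h^2\sum_{j\le m}b_j\le C$ with probability at least $\half$.  Put
$\xi=m^{-1/2}\sum_jp_j$.  The residuals $p_j-\xi/\sqrt m$ sum to zero and are
independent of $\xi$.  Condition on them and on the noise.  Then $q_m-s\xi$ is
bounded, where $s=h\sqrt m\in[1,2]$.  The Lipschitz constant $\ell_j$ of
$\xi\mapsto q_j$ satisfies $\ell_j\le(1+h^2b_j)(\ell_{j-1}+h/\sqrt m)$, so
$\ell_m\le2e^C$ and again (\ref{eq:form}) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By the lemma there is an $\epsilon\in(0,\half]$, independent of $h$, for which
$B\nu=\K\nu-\epsilon\rho\int d\nu$ is a positive operator on measures.  It
multiplies total mass by $1-\epsilon$.  A probability measure $\nu$ is fixed by
$\K$ if and only if $\nu=\epsilon\rho+B\nu$.  The only solution is
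$\nu=\epsilon\sum_{j\ge0}B^j\rho$, which has mass one.

Let $\theta=\sup|\K\rho/\rho-1|=O(h^k)$, and take $h$ so small that
$\theta<\epsilon$.  Then
$(1-\epsilon-\theta)\rho\le B\rho\le(1-\epsilon+\theta)\rho$.  Iterating and
summing gives
\[
  \frac\epsilon{\epsilon+\theta}\,\rho\le\nu\le
  \frac\epsilon{\epsilon-\theta}\,\rho.
\]
Finally $K\nu$ is also fixed by $\K$, so $K\nu=\nu$.  Every fixed point of $K$
is fixed by $\K$, so there is no other.
\end{proof}

\section{Fourth-Order Langevin Coefficients}

For comparison with \cite{ck} we evaluate $\DS_4$ for $d=1$ and an exact force.
Taylor expansion of $g(q')$ in the first equality of (\ref{eq:sym}) gives
$K\rho-\rho\sim-(J\rho)'$, where
\[
  J\rho=\sum_{j\ge1}\frac{(-\partial)^{j-1}}{j!}
    \bigl(\langle(q'-q)^j\rangle_p\,\rho\bigr)=\sum_{j\ge1}h^{2j}J_j\rho.
\]
The recursion (\ref{eq:rec}) thus says that $J\rho$ is constant in $q$.  As in
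\cite{ck} we display the solutions for which this constant is zero.  On the
circle one adds to $\DS_4'$ the multiple of $e^S$ that makes $\DS_4$ periodic.

Write $\sigma=\DS_2$.  Since $J_1(\pi g)=-\half\pi g'$, the terms of order
$h^4$ and $h^6$ give
\[
  \half\pi\DS_4'=\bigl(J_2(\sigma\pi)-\sigma J_2\pi\bigr)-J_3\pi.
\]
We have $q'-q=hp-\half h^2S'(q)$ for \emph{PQP} and
$q'-q=hp-\half h^2S'(q+\half hp)$ for \emph{QPQ}.  Only the first six moments
contribute.  The bracket equals
$\frac18\pi(\mp S''\sigma'+S'\sigma''-\sigma''')$, with the upper sign for
\emph{PQP}, and
\begin{align*}
  (J_3\pi/\pi)_{PQP}&=-\tfrac1{24}\left(S'^2S'''-S''S'''-2S'S^{(4)}
    +S^{(5)}\right),\\
  (J_3\pi/\pi)_{QPQ}&=\tfrac1{96}\left(3S'S''^2+2S'^2S'''-8S''S'''-4S'S^{(4)}
    +2S^{(5)}\right)-\tfrac1{256}S^{(5)}.
\end{align*}
Inserting (\ref{eq:DS2}) reproduces the formulae of \cite{ck},
\begin{align*}
  (\DS_4^{PQP})'&=\tfrac1{48}\left(S'^2S'''+2S''S'''-2S'S^{(4)}
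    +S^{(5)}\right),\\
  (\DS_4^{QPQ})'&=\tfrac1{384}\left(24S'S''^2+8S'^2S'''-20S''S'''-4S'S^{(4)}
    -S^{(5)}\right).
\end{align*}

The Campostrini integrator \cite{campostrini} consists of three \emph{PQP}
steps of sizes $ah$, $(1-2a)h$, $ah$, with $a=1/(2-\sqrt[3]2)$.  Taylor
expansion of its energy error gives $k=4$ and
\[
  E=\frac\alpha{144}\left(p^3S''S'''-pS'S''^2\right)
    +\frac\beta{4320}\left(p^5S^{(5)}-10p^3S'S^{(4)}+15pS'^2S'''\right),
\]
where $\alpha=4+3\sqrt[3]2+2\sqrt[3]4$ and $\beta=6+5\sqrt[3]2+5\sqrt[3]4$.
By (\ref{eq:lead}),
\[
  \DS_4'=-\langle pE\rangle_p=\tfrac1{288}\left[
    2\alpha\left(S'S''^2-3S''S'''\right)
    -\beta\left(S'^2S'''-2S'S^{(4)}+S^{(5)}\right)\right].
\]
This agrees with \cite{ck} except in the term $S'^2S'''$, where
$6+4\sqrt[3]2+5\sqrt[3]4$ is printed in place of $\beta$.

\end{document}
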